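# An Elementary Proof of the Katz Centrality-Based Security Assessment Theorem for Positive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns stealthy false data injection attacks on a stable networked control system over a strongly connected digraph with positive weights. Nguyen, Anand, and Teixeira showed that, under a robustness condition, the infinite-horizon worst-case performance loss equals the value of three semidefinite programs (SDPs), one of them expressed through Katz centrality. Their proof combines the lossless S-procedure, cyclo-dissipativity, and the Kalman–Yakubovich–Popov (KYP) lemma for positive systems. We prove the full theorem without these tools. For attacks with a common energy bound on each channel, we (i) observe that the robustness condition makes every admissible attack stealthy; (ii) show that the four quantities then equal one explicit number, using a rectangular pulse and an explicit diagonal storage matrix; and (iii) weaken the condition to a Katz centrality test, which holds exactly when the monitors leave the worst-case loss unchanged.

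**Index Terms.** Katz centrality, networked control systems, positive systems, stealthy attacks.

## I. Introduction

Traffic, water, and other flow networks are often modeled as positive systems whose nodes exchange data. An adversary who corrupts these data may degrade the whole network while keeping every monitored signal below its alarm threshold. The largest loss achievable in this way, called the worst-case disruption, is a version of the output-to-output gain of [1].

The usual way to evaluate this metric is through an SDP whose matrix variable grows with the network. For positive systems, that variable can often be taken diagonal. This was shown for the bounded real lemma in [2], reproved by duality in [3], and extended to a KYP lemma in [4], [5]. The study [6, Theorem 2] applies the KYP lemma to stealthy attacks on sufficiently robust networks, and [7, Theorem 15] gives a diagonal SDP as an upper bound for more general positive systems.

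The closest work is that of Nguyen, Anand, and Teixeira [8]. Under a robustness condition, their Theorem 1 identifies the infinite-horizon worst-case disruption with the full SDP, with its diagonal restriction, and with a smaller SDP built from Katz centrality [9]. Their proof passes from signals to multipliers by the lossless S-procedure, and from multipliers to a storage matrix by cyclo-dissipativity. It then invokes the positive KYP lemma twice, first to make the matrix diagonal and then to eliminate it. We know of no other proof of this theorem.

In this paper, we replace these existence results by formulas. For the networks of [8], over the infinite horizon and with bounded attack energy, the contributions are as follows.

- The robustness condition is shown to make the stealthiness constraints redundant.
- Under that condition, [8, Theorem 1] is proved by squeezing its four quantities between equal bounds. This also gives their common value and an optimal solution of each SDP in closed form.
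- The same equalities are obtained under a weaker condition, which is necessary and sufficient for the monitors to have no effect on the worst-case disruption.

The individual devices are classical. Integrating a dissipation inequality goes back to [10]. That the static gain determines the induced $\mathcal L_2$ norm of a positive system is recorded in [4, Theorem 3], and long constant inputs are a standard test signal; see, e.g., [11]. Forming a diagonal Lyapunov matrix from the ratios of two positive vectors comes from M-matrix theory [12], [4, Proposition 1]. Similar vectors occur in the linear programming form of the positive KYP lemma [4], [5]. Our sum of squares is the usual identity for a graph Laplacian; compare [4, Theorem 12]. What we add is the redundancy observation, the closed form, and the choice of vectors that makes the ratio construction optimal. None of the cited results is needed in the proofs.

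Section II sets up the model. Section III presents the theorem and the two lemmas used to prove it. Section IV draws a consequence for monitor allocation, Section V works out an example, and Section VI concludes.

**Notation:** The symbols $\ge$ and $>$ act entrywise on vectors and matrices, while $\succeq$ is the semidefinite order. We write $e_i$ for a standard basis vector, $\mathbf 1$ for an all-ones vector, and $|\cdot|$ for the Euclidean norm. For a signal $f$, we set $\|f\|^2=\int_0^\infty|f(t)|^2\,dt$. The infimum of an empty set is $+\infty$.

## II. Problem Formulation

This section recalls the network, the adversary, and the centrality matrices of [8].

### A. Network model

Let $A\ge0$ be the adjacency matrix, with zero diagonal, of a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, where $N\ge2$. Let $\Theta\ge0$ be a nonzero diagonal matrix of self-loop gains, and put
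$$D=\operatorname{diag}(A\mathbf 1)+\Theta,\qquad L=D-A.$$
For a nonempty attack set $\mathcal A=\{a_1,\dots,a_\alpha\}\subseteq\mathcal V$, put $E_{\mathcal A}=[e_{a_1},\dots,e_{a_\alpha}]$ and $B=AE_{\mathcal A}\ge0$. The attacked network is
$$\dot x=-Lx+B\zeta,\qquad x(0)=0. \tag{1}$$
Its performance loss is $\|Wx\|^2$, where $W=\operatorname{diag}(w_1,\dots,w_N)$ and every $w_i>0$. In [8], the columns of $B$ are also assumed to be linearly independent. We do not need this.

### B. Adversary model

Fix $\epsilon\ge0$, a monitor set $\mathcal M\subseteq\mathcal V$, and alarm thresholds $\delta\in\mathbb R^N_{>0}$.

**Definition 1 (Admissible and stealthy attacks).** A square-integrable attack $\zeta:[0,\infty)\to\mathbb R^\alpha_{\ge0}$ is *admissible* if
$$\epsilon\|\zeta_k\|^2\le1,\qquad k=1,\dots,\alpha. \tag{2}$$
It is *stealthy* if the solution of (1) satisfies
$$\|x_m\|^2\le\delta_m^2,\qquad m\in\mathcal M. \tag{3}$$

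The worst-case disruptions with and without monitors are
$$Q=\sup_{\zeta\text{ admissible and stealthy}}\|Wx\|^2,\qquad Q_\infty=\sup_{\zeta\text{ admissible}}\|Wx\|^2. \tag{4}$$
These are $Q(\mathcal M,\mathcal A)$ and $Q_\infty(\mathcal A)$ in [8]. The horizon is infinite, as in the proof of [8, Theorem 1]; see Remark 2.

### C. Katz-like centrality matrices

**Definition 2 (Katz-like matrices [8]).** Set
$$K=\sum_{k\ge1}(D^{-1}A)^k,\qquad K_W=WK,\qquad K_\delta=\operatorname{diag}(\delta)^{-1}K. \tag{5}$$

The series converges, and
$$-L\text{ is Hurwitz},\qquad L^{-1}\ge0,\qquad K=L^{-1}A>0. \tag{6}$$
These standard facts are checked in Appendix I. We write
$$G=KE_{\mathcal A}=L^{-1}B,\qquad z=G\mathbf 1>0,\qquad q=\frac{|Wz|^2}{\epsilon}, \tag{7}$$
with $q=+\infty$ if $\epsilon=0$. Thus $Lz=B\mathbf 1$, so $z$ is the steady state produced by a unit input on every attack channel.

## III. Katz Centrality-Based Security Assessment

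We first compare the three SDPs with $Q$, without any robustness condition. We then show that the condition of [8] forces all four values to equal $q$.

### A. Upper bounds on the worst-case disruption

The multipliers are vectors $\psi\in\mathbb R^\alpha_{\ge0}$ and $\gamma\in\mathbb R^N_{\ge0}$, with $\gamma_i=0$ for $i\notin\mathcal M$. Put
$$c(\gamma,\psi)=\sum_{m\in\mathcal M}\gamma_m\delta_m^2+\mathbf 1^\top\psi,\qquad C_\gamma=W^2-\operatorname{diag}(\gamma).$$
Let $\Gamma_{\rm full}$ be the infimum of $c$ over all multipliers and all symmetric $P\succeq0$ such that
$$F=\begin{bmatrix}C_\gamma-L^\top P-PL&PB\\ B^\top P&-\epsilon\operatorname{diag}(\psi)\end{bmatrix}\preceq0. \tag{8}$$
Let $\Gamma_{\rm diag}$ be the same infimum with $P$ also required to be diagonal. Let $\Gamma_{\rm Katz}$, called $\Gamma(\text{non-}P)$ in [8], be the infimum of $c$ over all multipliers such that
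$$(K_WE_{\mathcal A})^\top K_WE_{\mathcal A}-\epsilon\operatorname{diag}(\psi)\preceq\sum_{m\in\mathcal M}\gamma_m\delta_m^2(E_{\mathcal A}^\top K_\delta^\top e_m)(E_{\mathcal A}^\top K_\delta^\top e_m)^\top. \tag{9}$$
Since $K_WE_{\mathcal A}=WG$ and $\delta_mE_{\mathcal A}^\top K_\delta^\top e_m=G^\top e_m$, constraint (9) reads
$$G^\top C_\gamma G\preceq\epsilon\operatorname{diag}(\psi). \tag{10}$$

The inequalities in the next lemma appear in [8, Lemma 1 and Remark 2]. They follow from a single expansion.

**Lemma 1 (Comparison).** Constraint (8) implies (10), and
$$\max\{Q,\Gamma_{\rm Katz}\}\le\Gamma_{\rm full}\le\Gamma_{\rm diag}.$$

*Proof.* Constraint (8) says that, for all $x\in\mathbb R^N$ and $u\in\mathbb R^\alpha$,
$$x^\top C_\gamma x+2x^\top P(Bu-Lx)\le\epsilon\sum_k\psi_ku_k^2. \tag{11}$$
At $x=Gu$, the term containing $P$ vanishes, which gives (10). Along a solution of (1) with $u=\zeta(t)$, that term is the derivative of $x^\top Px$. Its integral over $[0,H]$ is therefore $x(H)^\top Px(H)\ge0$. Hence every admissible stealthy attack satisfies
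$$\int_0^H|Wx|^2\,dt\le\sum_{m\in\mathcal M}\gamma_m\|x_m\|^2+\epsilon\sum_k\psi_k\|\zeta_k\|^2\le c(\gamma,\psi).$$
Letting $H\to\infty$ gives $Q\le\Gamma_{\rm full}$. Finally, restricting $P$ cannot lower the infimum. ∎

### B. Exact value of the worst-case disruption

The robustness condition of [8] is
$$Q_\infty\le\min_{i\in\mathcal V}w_i^2\;\min_{m\in\mathcal M}\delta_m^2. \tag{12}$$
We regard it as satisfied when $\mathcal M=\emptyset$.

**Lemma 2 (Redundant monitors).** If $\epsilon>0$ and (12) holds, then $Q=Q_\infty\ge q$ and $\Gamma_{\rm Katz}\ge q$.

*Proof.* The pulse equal to $(\epsilon T)^{-1/2}\mathbf 1$ on $[0,T]$, and to zero afterwards, is admissible. On $[0,T]$, it produces $x(t)=(\epsilon T)^{-1/2}(z-e^{-Lt}z)$. Since $e^{-Lt}\to0$,
$$Q_\infty\ge\lim_{T\to\infty}\frac1{\epsilon T}\int_0^T|W(z-e^{-Lt}z)|^2\,dt=q.$$

Let $m\in\mathcal M$. Every admissible attack has $w_m^2\|x_m\|^2\le\|Wx\|^2\le Q_\infty$. Likewise, $w_m^2z_m^2/\epsilon\le q\le Q_\infty$. By (12), $Q_\infty\le w_m^2\delta_m^2$, so
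$$\|x_m\|^2\le\delta_m^2\ \text{ for every admissible attack},\qquad z_m^2\le\epsilon\delta_m^2. \tag{13}$$
The first inequality gives $Q=Q_\infty$. For multipliers satisfying (10), evaluate (10) at the vector $\mathbf 1$ and use the second inequality:
$$\epsilon q=|Wz|^2\le\sum_{m\in\mathcal M}\gamma_mz_m^2+\epsilon\mathbf 1^\top\psi\le\epsilon\,c(\gamma,\psi). \tag{14}$$
Thus $\Gamma_{\rm Katz}\ge q$. ∎

It remains to exhibit one feasible point of cost $q$ with diagonal $P$. The first three equalities below are [8, Theorem 1]. The explicit value and minimizer are additional.

**Theorem 1 (Security assessment in closed form).** In the setting of Section II, suppose that (12) holds. Then
$$Q=\Gamma_{\rm full}=\Gamma_{\rm diag}=\Gamma_{\rm Katz}=q=\frac{|K_WE_{\mathcal A}\mathbf 1|^2}{\epsilon}. \tag{15}$$
If $\epsilon>0$, the three infima are attained at
$$\gamma=0,\qquad\psi=\frac{B^\top r}{\epsilon},\qquad P=\operatorname{diag}\Big(\frac{r_1}{z_1},\dots,\frac{r_N}{z_N}\Big),\qquad\text{where } r=L^{-\top}W^2z, \tag{16}$$
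with $P$ omitted for $\Gamma_{\rm Katz}$.

*Proof.* See Appendix II. ∎

The pulse explains the choice (16). If long pulses are asymptotically optimal, then (11) should be tight at $(x,u)=(z,\mathbf 1)$, so this vector should lie in the kernel of $F$. For $\gamma=0$ and diagonal $P$, that linear equation has exactly the solution (16). Formula (15) also shows that, under (12), computing the worst-case disruption only requires solving $Lz=B\mathbf 1$.

**Remark 1 (Optimal multipliers).** Under (12) with $\epsilon>0$, the three SDPs also share a unique optimal pair $(\gamma,\psi)$. Indeed, $N\ge2$ and $z>0$ give $w_m^2z_m^2/\epsilon<q$, so the second inequality in (13) is strict. Equality in (14) then forces $\gamma=0$. It also puts $\mathbf 1$ in the kernel of the positive semidefinite matrix $\epsilon\operatorname{diag}(\psi)-G^\top W^2G$, which determines $\psi$.

**Remark 2 (Horizon).** The equality $Q=\Gamma_{\rm full}$ can fail on a fixed finite horizon $H$. Take $\mathcal M=\emptyset$ and $\epsilon>0$. Since $e^{-Lt}\ge0$, Young's convolution inequality bounds the $\mathcal L_2[0,H]$ norm of $x_i$ by $(z-e^{-LH}z)_i/\sqrt\epsilon<z_i/\sqrt\epsilon$. The worst-case loss on $[0,H]$ is therefore strictly below $q=\Gamma_{\rm full}$.

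## IV. A Consequence for Security Allocation

By Lemma 2, a monitor set satisfying (12) gives the same worst-case disruption as no monitors at all. The argument of Section III also identifies exactly which monitor sets do better.

**Theorem 2 (Effective monitors).** In the setting of Section II, let $\epsilon>0$. Then $Q_\infty=q$. If
$$e_m^\top K_\delta E_{\mathcal A}\mathbf 1\le\sqrt\epsilon\qquad\text{for all }m\in\mathcal M, \tag{17}$$
then (15) holds. If instead the set $\mathcal S$ of monitors violating (17) is nonempty, then each of $Q$, $\Gamma_{\rm Katz}$, $\Gamma_{\rm full}$, and $\Gamma_{\rm diag}$ is at most
$$q-\sum_{m\in\mathcal S}w_m^2\Big(\frac{z_m^2}{\epsilon}-\delta_m^2\Big)<q. \tag{18}$$
In particular, $Q=Q_\infty$ if and only if (17) holds.

*Proof.* Theorem 1 with no monitors gives $Q_\infty=q$ for every choice of positive weights. Hence every admissible attack satisfies
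$$\sum_iw_i^2\|x_i\|^2\le\frac1\epsilon\sum_iw_i^2z_i^2$$
for all such weights. Neither $x$ nor $z$ depends on the weights. Letting all but the $m$-th tend to zero gives $\|x_m\|^2\le z_m^2/\epsilon$.

Condition (17) says that $z_m^2\le\epsilon\delta_m^2$ on $\mathcal M$, so it implies both parts of (13). For $\epsilon>0$, the proof of Theorem 1 uses (12) only to obtain (13). Thus (15) holds.

If $\mathcal S\ne\emptyset$, take $\gamma_m=w_m^2$ on $\mathcal S$ and $\gamma_i=0$ elsewhere. Then $C_\gamma$ is diagonal and nonnegative. Define $\psi$ and $P$ as in (16), but with $r=L^{-\top}C_\gamma z\ge0$. Part a) of Appendix II, with $C_\gamma$ in place of $W^2$, gives $F\preceq0$ and $\mathbf 1^\top\psi=z^\top C_\gamma z/\epsilon$. The cost of this point is the left side of (18), and Lemma 1 completes the proof. ∎

By (13), condition (12) implies (17). We do not claim that the four quantities coincide when (17) fails.

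## V. An Example

Take two nodes with $A_{12}=A_{21}=1$, $\Theta=W=I$, $\epsilon=1$, and $\mathcal A=\mathcal M=\{1\}$. Then
$$z=\big(\tfrac13,\tfrac23\big)^\top,\qquad r=\big(\tfrac49,\tfrac59\big)^\top,\qquad P=\operatorname{diag}\big(\tfrac43,\tfrac56\big),\qquad\psi=q=\tfrac59.$$
At the point (16), the quadratic form of $F$ is
$$-\tfrac{13}{12}(2x_1-x_2)^2-\tfrac5{36}(3x_2-2u)^2.$$
Condition (12) requires $\delta_1^2\ge5/9$, whereas (17) only requires $\delta_1^2\ge1/9$. So (17) is strictly weaker.

## VI. Conclusion

We gave a direct proof of the security assessment theorem of [8] for strongly connected positive networks over the infinite horizon. Under its robustness condition and with bounded attack energy, the monitors are redundant, long pulses approach the worst-case disruption, and one diagonal matrix certifies its value. The common value of the three SDPs is $|K_WE_{\mathcal A}\mathbf 1|^2/\epsilon$. When the monitors do reduce the disruption, the same construction gives an explicit upper bound.

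## Appendix I. Standard Properties of the Laplacian

We verify (6). Every node has an in-neighbor, so $D$ is invertible and $R=D^{-1}A\ge0$ has no zero row. Strong connectivity gives $\sum_{k=0}^{N-1}R^k>0$. The vector $d=\mathbf 1-R\mathbf 1=D^{-1}\Theta\mathbf 1$ is nonnegative and nonzero, so
$$\mathbf 1-R^N\mathbf 1=\sum_{k=0}^{N-1}R^kd>0.$$
All row sums of $R^N$ are thus below one. Hence the series (5) converges and $(I-R)^{-1}=I+K>0$. Since $L=D(I-R)$, we obtain
$$L^{-1}=(I+K)D^{-1}>0,\qquad L^{-1}A=K=R(I+K)>0.$$
By Gershgorin's theorem, each eigenvalue $\lambda$ of $L$ satisfies $|\lambda-D_{ii}|\le D_{ii}$ for some $i$. As $\lambda\ne0$, its real part is positive.

## Appendix II. Proof of Theorem 1

Let $\epsilon>0$ in parts a) and b).

**a) The point (16) is feasible and has cost $q$.** By (6) and (7), $z>0$ and $r\ge0$, so $P\succeq0$ and $\psi\ge0$. We have
$$Lz=B\mathbf 1,\qquad Pz=r,\qquad L^\top r=W^2z.$$
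The cost is therefore
$$\mathbf 1^\top\psi=\frac{r^\top B\mathbf 1}{\epsilon}=\frac{r^\top Lz}{\epsilon}=\frac{z^\top W^2z}{\epsilon}=q.$$
The same relations show that the positive vector $v=(z^\top,\mathbf 1^\top)^\top$ satisfies
$$Fv=\begin{bmatrix}(W^2z-L^\top r)+P(B\mathbf 1-Lz)\\ B^\top r-\epsilon\psi\end{bmatrix}=0.$$
Each off-diagonal entry of the symmetric matrix $F$ has the form $P_{ii}A_{ij}+P_{jj}A_{ji}$, $P_{ii}B_{ik}$, or $0$, and so is nonnegative. Write an arbitrary $\xi\in\mathbb R^{N+\alpha}$ as $\xi_i=v_is_i$. Expanding the squares gives
$$\xi^\top F\xi=\sum_iv_is_i^2(Fv)_i-\sum_{i<j}F_{ij}v_iv_j(s_i-s_j)^2.$$
The first sum vanishes and the second is nonnegative. Hence $F\preceq0$ and $\Gamma_{\rm diag}\le q$.

**b) The bounds meet.** Lemma 2, Lemma 1, and part a) give
$$q\le\min\{Q,\Gamma_{\rm Katz}\}\le\max\{Q,\Gamma_{\rm Katz}\}\le\Gamma_{\rm full}\le\Gamma_{\rm diag}\le q,$$
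which proves (15). Since (8) implies (10), the point (16) attains all three infima.

**c) The degenerate case $\epsilon=0$.** Scaling a pulse shows that $Q_\infty=+\infty$. So (12) can hold only for $\mathcal M=\emptyset$, and then $Q=+\infty$. Evaluating (10) at $\mathbf 1$ would give $|Wz|^2\le0$, so $\Gamma_{\rm Katz}=+\infty$ as well. By Lemma 1, every term of (15) equals $+\infty$. ∎
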